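\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\begin{center}
{\Large \textbf{The Cost of the Duplication Attachment Likelihood:\\[2pt]
Beating $2^{t-t_0}$ Would Beat Exhaustive Search}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the worst-case cost of inference in the duplication attachment (DA) model, for a network of $t$ vertices that reduces to one of $t_0$ vertices. We prove that every network has at most $2^{t-t_0}$ non-isomorphic ancestors, and that its likelihood can be computed in time $2^{t-t_0}\poly(t)$. We then show that lowering the base $2$ would give $(2-\epsilon)^n$-time algorithms for satisfiability problems in $n$ variables. For exact evaluation at a fixed non-degenerate parameter, this covers all polynomial-size constant-depth circuits with parity gates. For approximation within a factor $e^{ct}$, and for posterior sampling, it covers branching programs of nearly quadratic length. If those programs need exhaustive search, no unbiased Monte Carlo method brings the product of cost and relative second moment down to $(2-\epsilon)^{t-t_0}\poly(t)$. These reductions use networks with large $t_0$. For $t_0=1$ we treat exact evaluation with the parameter as an input, reducing from CNF formulas with $n^{1+\gamma}$ clauses. The lower bounds are conditional on the hardness of these problems. They do not use the strong exponential time hypothesis, which was reported false in 2026.

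\medskip\noindent\textbf{Key words:} Network Models, Sequential Monte Carlo, Fine-Grained Complexity
\end{abstract}

\section{Introduction}

Gene duplication is a standard explanation for the structure of protein interaction networks: a gene is copied, and the new protein keeps some of the interactions of the old one. The duplication attachment (DA) model of Wiuf et al.~(2006) turns this mechanism into a likelihood. Only the final network of $t$ vertices is observed. The likelihood is therefore a sum over the ways of undoing the growth, until an irreducible network of $t_0$ vertices remains.

Wang, Jasra \& De Iorio (2013), citing Wiuf et al.~(2006), take $\cO((t-t_0)2^{t-t_0})$ to be the best possible cost of a direct calculation. To avoid it they develop sequential Monte Carlo (SMC), the discrete particle filter (DPF) and particle Markov chain Monte Carlo (PMCMC). Related samplers appear in Jasra et al.~(2015) and Bloem-Reddy \& Orbanz (2018). The figure $2^{t-t_0}$ describes one recursion, however, and is not a lower bound. Severini \& Weisstein (2026) likewise leave open the complexity of a similar recursion for another growth model.

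This article asks whether the base $2$ can be lowered, by an exact method or by Monte Carlo. We first show that it is attained on every network (Proposition \ref{prop:upper}). This needs an argument, because the recursion can visit $3^{t-t_0}$ vertex sets. We then construct networks whose likelihood contains a sum over $\{0,1\}^n$, with $t-t_0$ only slightly larger than $n$. A smaller base for exact evaluation would speed up the summation of a wide class of polynomials of subquadratic degree (Proposition \ref{prop:exact}). A smaller base for very crude approximation, or for posterior sampling, would speed up satisfiability for branching programs (Propositions \ref{prop:approx} and \ref{prop:post}). Proposition \ref{prop:single} treats networks that reduce to one vertex. An NP-hardness proof would not answer our question, as it would leave room for a cost of $2^{\sqrt{t-t_0}}\poly(t)$.

Optimality of an exponential base has usually been derived from the strong exponential time hypothesis (SETH); see Impagliazzo \& Paturi (2001) and Cygan et al.~(2016). Recent preprints report that satisfiability at any fixed clause width has subexponential algorithms, which refutes SETH (OpenAI, 2026; Claude, 2026; Mazor \& Pass, 2026). Subexponential algorithms for some vertex ordering problems have also been announced (arXiv:2612.48266). We therefore reduce from more expressive problems, following the approach of Abboud et al.~(2016) for edit distance. Each result is stated as a reduction, so it holds whatever the complexity of those problems turns out to be.

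Several of our tools are borrowed. Encoding blocks of variables by sets of fixed size is as in Cygan et al.~(2016). Cutting a program into segments is as in Borodin et al.~(1993) and Koiran (2012). We also use the random polynomials of Razborov (1987) and Smolensky (1987), the clause shortening of Schuler (2005), block interpolation (Curticapean, 2018), and a passage from existence to parity in the spirit of Valiant \& Vazirani (1986).

Section \ref{sec:model} recalls the model and Section \ref{sec:results} states the results. Section \ref{sec:networks} describes the networks, and Section \ref{sec:summary} concludes with open questions. All proofs are in the appendix.

\section{Modelling and Likelihood}\label{sec:model}

\subsection{Model}

Graphs are finite, simple and undirected, and $N(\nu)$ is the set of neighbours of $\nu$. Let $\theta=(\pi,p,q,r)$. At each step a vertex $u$ is chosen uniformly and a new vertex $\nu$ is added. With probability $\pi$, $\nu$ is joined to each neighbour of $u$ with probability $p$ and to $u$ with probability $q$, independently. Otherwise its only possible edge is to $u$, and this edge has probability $r$. Throughout, $\theta$ is rational and non-degenerate, meaning
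$$
0<\pi\le1,\qquad 0<p,q<1,\qquad 0\le r\le1.
$$
This includes the value $(1,0.66,0.33,0)$ used by Wang et al.~(2013).

Call $u\ne\nu$ a \emph{parent} of $\nu$, written $\nu\preceq u$, if $N(\nu)\setminus\{u\}\subseteq N(u)$. A vertex is \emph{removable} if it has a parent, and a graph is \emph{irreducible} if no vertex is removable. A \emph{removal sequence} deletes removable vertices one at a time. What remains is an \emph{ancestor}; we allow the empty sequence, and identify an ancestor with its vertex set. All maximal removal sequences of a graph have the same length $t-t_0$ (Wiuf et al., 2006; see also Lemma \ref{lem:confl}).

\subsection{Likelihood Computation}

If $\nu\preceq u$ in a graph $H$, let $e=1$ when $u$ and $\nu$ are adjacent and $e=0$ otherwise. Given that $u$ is chosen, the probability of creating $\nu$ is
\begin{equation}\label{eq:step}
\omega_\theta(H,\nu,u)=\pi p^{\deg\nu-e}(1-p)^{\deg u-\deg\nu}q^e(1-q)^{1-e}
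+(1-\pi)r^e(1-r)^{1-e}\,\mathbb{I}\{\deg\nu=e\},
\end{equation}
with degrees taken in $H$. The likelihood equals $1$ on irreducible graphs, and otherwise
\begin{equation}\label{eq:rec}
L_\theta(H)=\frac{1}{|H|(|H|-1)}\sum_{(\nu,u):\,\nu\preceq u}\omega_\theta(H,\nu,u)\,L_\theta(H-\nu).
\end{equation}
This is the recursion in Wang et al.~(2013), with the transition probability written out.

\section{Limits of Computational Methods}\label{sec:results}

Call an algorithm on networks \emph{fast} if, for some $\epsilon\in(0,1)$, it runs in time $(2-\epsilon)^{t-t_0}\poly(t)$ on every network. Algorithms may be randomized, with error probability at most $1/3$. Except in Section \ref{sec:single}, the parameters that are not being inferred are fixed, and constants may depend on them.

A \emph{branching program} of length $d$ and width $w$ has $d+1$ layers of at most $w$ states. Each state outside the last layer reads one input bit, whose value selects a state in the next layer. The program is satisfiable if some input leads from its start state to its accepting state. For example, a formula in conjunctive normal form (CNF) with $d$ literals gives a program of length $d$ and width $3$. Below, $n$ is the number of variables.

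\begin{itemize}
\item[(\textbf{H1})] There is no $\epsilon>0$ such that, for every fixed depth and polynomial size bound, satisfiability of circuits with NOT gates and unbounded fan-in AND, OR and parity gates is decidable in time $\cO((2-\epsilon)^n)$.
\item[(\textbf{H2})] There are no $\epsilon,\delta>0$ such that satisfiability of branching programs with $d\log_2(2w)\le\delta n^2$ is decidable in time $(2-\epsilon)^n\poly(n,d,w)$.
\item[(\textbf{H3})] There are no $\epsilon,\gamma>0$ such that satisfiability of CNF formulas with at most $n^{1+\gamma}$ clauses, of any width, is decidable in time $\cO((2-\epsilon)^n)$.
\end{itemize}

\subsection{Direct Calculation}

\begin{prop}\label{prop:upper}
Every network $G$ has at most $2^{t-t_0}$ non-isomorphic ancestors, and $L_\theta(G)$ can be computed exactly and deterministically in time $2^{t-t_0}\poly(t)$.
\end{prop}

The next result shows that an improvement would carry over to a large class of sums.

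\begin{prop}\label{prop:exact}
Suppose that, for one $\theta$, a fast algorithm computes $L_\theta$ exactly. Then there are $\epsilon',\delta>0$ with the following property. Let $A_1(x),\dots,A_d(x)$ be matrices with at most $w$ rows and columns, whose entries are affine in $x$ with integer coefficients, and whose product is $1\times1$. If $d\log_2(2w)\le\delta n^2$, then
$$
\sum_{x\in\{0,1\}^n}A_1(x)\cdots A_d(x)
$$
can be computed in time $(2-\epsilon')^n$ times a polynomial in the input length.
\end{prop}

\begin{cor}\label{cor:exact}
Assume (H1). Then there is no $\theta$ for which a fast algorithm computes $L_\theta$ exactly, so the base in Proposition \ref{prop:upper} is optimal.
\end{cor}

\subsection{Monte Carlo Methods}

\begin{prop}\label{prop:approx}
Fix $\theta$ and let $c=|\log(1-p)|/30$. Suppose that a fast algorithm returns, for every $G$, a number between $e^{-ct}L_\theta(G)$ and $e^{ct}L_\theta(G)$ with probability at least $2/3$. Then (H2) is false.
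\end{prop}

\begin{cor}\label{cor:var}
Assume (H2) and fix $\theta$. Suppose that, on every network, an unbiased estimate of $L_\theta(G)$ costs at most $\alpha^{t-t_0}\poly(t)$ and has relative variance at most $\kappa^{t-t_0}\poly(t)$, where $\alpha,\kappa\ge1$. Then $\alpha\kappa\ge2$.
\end{cor}

\begin{rem}
The corollary covers importance sampling, SMC and the DPF, with any proposal and any resampling scheme that preserves unbiasedness. Wang et al.~(2013, Proposition 3.1) state a variance bound in terms of the largest ratio of two incremental weights. Their Remark 3.1 takes this ratio to be at most $t-t_0$ for the uniform proposal. For our networks it is exponential in $t$; see Appendix \ref{app:mc}.
\end{rem}

\subsection{Parameter Estimation}

As in the PMCMC experiments of Wang et al.~(2013), fix $(\pi,q,r)$ and give $p$ the uniform prior.

\begin{prop}\label{prop:post}
Consider the posterior law of $p$, rounded to the nearest multiple of $1/t$. If a fast algorithm samples within total variation distance $1/3$ of this law for every $G$, then (H2) is false.
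\end{prop}

\subsection{Networks that Reduce to One Vertex}\label{sec:single}

In the reductions above, $t$ can be exponential in $t-t_0$, with a small exponent. The networks in the experiments of Wang et al.~(2013) have $t_0=1$. For that case we give a result on exact evaluation with a variable parameter.

\begin{prop}\label{prop:single}
Suppose that an algorithm takes rational $p,q\in(0,1)$ and a network $G$ with $t_0=1$, and computes $L_{(1,p,q,0)}(G)$ exactly. If, for some $\epsilon\in(0,1)$, its running time is $(2-\epsilon)^t$ times a polynomial in the input length, then (H3) is false.
\end{prop}

\subsection{Some Remarks}

To our knowledge (H1)--(H3) are open. For CNF formulas with $m$ clauses, clause shortening gives time $2^{n-n/\cO(\log(m/n))}$ (Schuler, 2005; Calabro et al., 2006). This is $2^{n-o(n)}$ when $m=n^{1+\gamma}$. For $m$ clauses of width $\ell$, the recently reported counting algorithm has exponent $\cO(\ell m/\sqrt{\log m})$ (arXiv:2612.34699, Corollary 29), which exceeds $n$ at that density. Our proofs use none of the 2026 results. Note that (H1) holds as soon as exhaustive search has the optimal base for CNF formulas of polynomial size, and it could hold even if that fails.

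\section{Illustrative Networks}\label{sec:networks}

\subsection{Two Small Examples}

Take disjoint cycles of lengths $5,\dots,k+4$ and attach one leaf to each. Then $t-t_0=k$ and there are $2^k$ non-isomorphic ancestors, so the count in Proposition \ref{prop:upper} is attained. Now take $k$ disjoint $5$-cycles and duplicate one vertex of each, keeping both its edges. Again $t-t_0=k$, but there are $3^k$ ancestral vertex sets. Storing the values of \eqref{eq:rec} by vertex set therefore does not prove the proposition.

\subsection{Networks that Sum a Product of Polynomials}\label{sec:gadget}

Let $X,Y,W$ be disjoint sets with $|X|=n\ge1$ and $|Y|=g\ge1$. Each $y\in Y$ has a set $X_y\subseteq X$ and a non-empty set $W_y\subseteq W$. Each $u\in W$ has a set $X_u\subseteq X$. For $S\subseteq X$ put
$$
f_y(S)=\#\{u\in W_y:X_y\setminus X_u\subseteq S\},\qquad F(S)=\prod_{y\in Y}f_y(S).
$$
We identify $S$ with a point of $\{0,1\}^n$, and a multilinear monomial with its set of variables. Any $g$ non-zero multilinear polynomials with non-negative integer coefficients arise as the $f_y$. Indeed, take $X_y=X$ and let the $W_y$ be disjoint, with one element $u$ for each monomial $A$, counted with multiplicity, and $X_u=X\setminus A$. We call this the \emph{private} representation.

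Place $X$ in distinct cells of a grid with $\lceil\sqrt n\rceil$ rows and columns. Give row $i$ an integer $\mu_i\ge1$, and let $\mu=\max_i\mu_i$. Start with the vertices
$$
R=X\cup Y\cup\{h,l_1,l_2\},\qquad P=W\cup\{h',l_1',l_2',o_1,\dots,o_\mu\},
$$
and three further sets $D_0,D_1,D_2$, possibly empty. Write $k=|R|=n+g+3$. The network $G$ is built in five steps.
\begin{enumerate}
\item Join each $y\in Y$ to $X_y\cup\{h,l_1,l_2\}$. Join $h$ to $l_1$ and $l_2$, and join $l_2$ to $X$.
\item Make $P$ a clique. Join $h'$ to $R$, $l_1'$ to $Y$, and $l_2'$ to $X\cup\{h\}$. Join each $u\in W$ to $X_u\cup\{h,l_2\}$.
\item Join $D_0$ to $R\cup P$, $D_1$ to $\{h,h'\}$, and $D_2$ to $h'$.
\item Add new vertices, called \emph{tags}. The tag of row $i$ is joined to that row and to $h,h',o_1,\dots,o_{\mu_i}$. The tag of a column is joined to that column and to $h,h',o_1,\dots,o_\mu$. Each of the sets $\{h,h'\}$, $\{l_1,l_1'\}$, $\{l_2,l_2'\}$ and $\{y\}\cup W_y$, $y\in Y$, gets two tags, joined to all its members.
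\item For every vertex so far that is not in $R$, add four new vertices forming a $5$-cycle with it.
\end{enumerate}
The \emph{extension} $G^+$ has in addition a path $c_1c_2c_3c_4$. Its ends are joined to all of $G$, and $c_2,c_3$ are joined to all of $G-R$.

\begin{lem}\label{lem:rules}
In any ancestor of $G$, the parents are exactly those in the table.
\begin{center}
\begin{tabular}{l|l|l}
vertex & parent & condition\\ \hline
$x\in X$ & $h$ & $h$ is present\\
$x\in X$, or $h$ & $h'$ & none\\
$l_1$ & $l_1'$ & $h$ has been removed\\
$y\in Y$ & $u\in W_y$ & $l_1$ and all of $X_y\setminus X_u$ have been removed\\
$l_2$ & $l_2'$ & all of $Y$ has been removed\\
$x$ in row $i$ & $o_1,\dots,o_{\mu_i}$ & $l_2$ has been removed
\end{tabular}
\end{center}
In particular $t-t_0=k$ for $G$. The same table holds in any ancestor of $G^+$ that meets $R$, and $G^+$ has $t_0=1$.
\end{lem}

Suppose that no vertex of $X$ uses the parent $h'$. Then a set $S\subseteq X$ is removed first, and no further vertex of $X$ is removed until $Y$ has gone. The number of ways to choose parents for $Y$ is $F(S)$. The reductions isolate this contribution to the likelihood.

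\section{Summary}\label{sec:summary}

The DA likelihood can be computed in time $2^{t-t_0}\poly(t)$ on every network. Under (H1) the base is optimal for exact evaluation. Under (H2) it cannot be lowered for approximation or posterior sampling either. Under (H3) it remains optimal for exact evaluation when $t_0=1$ and $(p,q)$ is part of the input.

These are worst-case statements, and they do not describe networks drawn from the model. We have not obtained the Monte Carlo lower bound for $t_0=1$, because our proof needs a large irreducible part. It would also be of interest to know whether the new subexponential algorithms extend to DA networks with $\cO(t)$ edges.

\appendix

\section{The Upper Bound}

The relation $\nu\preceq u$ persists in induced subgraphs containing both vertices. If $\nu\preceq u\preceq\nu$, then exchanging $u$ and $\nu$ is an automorphism. Also
\begin{equation}\label{eq:trans}
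\nu\preceq u\preceq u',\quad \nu\ne u'\quad\Longrightarrow\quad\nu\preceq u'.
\end{equation}
Indeed, a neighbour of $\nu$ other than $u,u'$ is adjacent to $u$, and hence to $u'$. If $u\in N(\nu)$, then in turn $\nu\in N(u')$ and $u'\in N(u)$. These are standard properties of the vicinal preorder (Foldes \& Hammer, 1978). The case $S=\emptyset$ of the next lemma is due to Wiuf et al.~(2006).

\begin{lem}\label{lem:confl}
Let $S$ be a set of vertices of $H$. All removal sequences that are maximal subject to avoiding $S$ have the same length. In particular, if $S$ is an ancestor of $H$, they all end at $S$.
\end{lem}

\begin{proof}
Use induction on $|H|$. We need only consider two sequences starting with different vertices $\nu,\nu'$. If $\nu\preceq\nu'\preceq\nu$, then $H-\nu$ and $H-\nu'$ are isomorphic by a map fixing $S$, and induction applies. Otherwise \eqref{eq:trans} gives each of $\nu,\nu'$ a parent outside $\{\nu,\nu'\}$. Both graphs then reduce to $H-\nu-\nu'$, and induction applies again.
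\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We build a binary tree of pairs $(T,B)$, where $T$ is an ancestor and $B\subseteq T$ is a set of \emph{marked} vertices. The root is $(G,\emptyset)$. If some unmarked vertex has an unmarked parent in $T$, take the first such vertex $\nu$ in a fixed order. The children are then $(T-\nu,B)$, labelled $0$, and $(T,B\cup\{\nu\})$, labelled $1$. Otherwise $(T,B)$ is a leaf.

By \eqref{eq:trans} and induction, every marked vertex has an unmarked parent. All of $B$ can therefore be removed from $T$. A pair at depth $i$ thus gives a removal sequence of length $i$, so there are at most $2^{t-t_0}$ leaves.

Given an ancestor $S$, descend the tree, taking branch $1$ exactly when $\nu\in S$. Let $\sigma(S)$ be the resulting word, and order words lexicographically. The descent ends at a leaf $(T,B)$ with $B\subseteq S$, and $S$ is an ancestor of $T$ by Lemma \ref{lem:confl}. Two facts follow from the definition:
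\begin{itemize}
\item[(i)] if $S'\subseteq S$, then $\sigma(S')\le\sigma(S)$;
\item[(ii)] if $(T,B)$ is a leaf, then $\sigma(T)$ leads to that leaf, and $\sigma(T-b)<\sigma(T)$ for $b\in B$.
\end{itemize}
By (ii) we may name a leaf by its set $T$.

For a leaf $T$ and a removable $\nu\in T$, we define a procedure $\Phi(T,\nu)$. It returns a leaf $T^*$ with $\sigma(T^*)\le\sigma(T-\nu)$, together with an isomorphism from $T-\nu$ to $T^*$.

Put $S=T-\nu$ and descend to its leaf $(T',B')$. If $T'=S$, return it. Otherwise find a removal sequence $\nu_1,\dots,\nu_i$ from $T'$ to $S$; by Lemma \ref{lem:confl} this can be done greedily. The vertex $\nu_1$ is unmarked, so it has a marked parent $b$. In turn $b$ has an unmarked parent. That parent must be $\nu_1$, or else \eqref{eq:trans} would give $\nu_1$ an unmarked parent. Exchanging $b$ and $\nu_1$ therefore gives a removal sequence of $T'$ that starts with $b$ and ends at a copy of $S$.

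Call $\Phi(T',b)$ and carry the rest of this sequence to the returned leaf by the returned isomorphism. Call $\Phi$ on that leaf and the next vertex, and continue to the end of the sequence. The last leaf is isomorphic to $S$, by composition. For the first call, $\sigma(T'-b)<\sigma(T')=\sigma(S)$. By (i) and the guarantee on the outputs, the words never increase afterwards. So $\Phi$ is well defined and correct, by induction on $\sigma(T-\nu)$.

There are at most $t2^{t-t_0}$ arguments for $\Phi$. Each needs polynomial work and at most $t$ further calls. If results are stored, the total time is $2^{t-t_0}\poly(t)$. Now $G$ is itself a leaf, so repeated use of $\Phi$ shows that every ancestor is isomorphic to a leaf. Finally, evaluate \eqref{eq:rec} on the leaves in order of increasing size. All values are rationals of $\poly(t)$ bits.
\end{proof}

\section{Properties of the Networks}

\begin{proof}[Proof of Lemma \ref{lem:rules}]
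A parent of $\nu$ is equal or adjacent to every neighbour of $\nu$. If $\nu$ has two non-adjacent neighbours, its parents are therefore common neighbours of both.

Every vertex of $G-R$ lies on one of the added $5$-cycles, and is the only common neighbour of its two neighbours on that cycle. So no such vertex can be the first of them to be removed. Every $\nu\in R$ has two tags, which are non-adjacent. Their common neighbours are $\nu$ and the candidates listed for $\nu$ in the table.

Each candidate is equal or adjacent to all neighbours of $\nu$ outside $R$. For candidates in $P$, this follows from steps 3 and 4 and the fact that $P$ is a clique. For the candidate $h$, note in addition that the neighbours of $x\in X$ in $P$ lie in $W\cup\{h',l_2'\}$.

It remains to compare neighbours in $R$. The candidates $h$ and $h'$ miss none. The vertex $l_1'$ misses $h$, and $l_2'$ misses $Y$. A vertex $u\in W_y$ misses $l_1$ and $X_y\setminus X_u$. The vertices $o_1,\dots,o_\mu$ miss $l_2$ and a subset of $Y$, and $Y$ is removed before $l_2$. This proves the table. Since each $W_y$ is non-empty, we can remove $h,l_1,X,Y,l_2$ in that order. Hence $t-t_0=k$.

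Now consider $G^+$ while some of $R$ remains. A vertex of $G$ is adjacent to $c_1$ and $c_4$, which have no common neighbour on the path. Its parents therefore lie in $G$, and the path destroys none of the relations in the table. A path vertex has no parent in $G$, because no vertex of $G$ is equal or adjacent to all of an added $5$-cycle. The vertex $c_2$ is the only common neighbour of $c_1$ and $c_3$ on the path. A parent of $c_1$ on the path must have a neighbour in $R$, so it would be $c_4$, which misses $c_2$. By symmetry no path vertex is removable.

Once $R$ has gone, $c_1\preceq c_2$ and $c_4\preceq c_3$. After these two removals, $c_2$ is a parent of every other vertex. So $t_0=1$.
\end{proof}

A \emph{history} is a removal sequence of $R$ together with a parent for each step. Let $\Gamma$ be the sum of the degrees of its parents, each taken at the time of use. Let $j\ge1$ be the number of uses of $h'$. Put
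$$
z=1-p,\qquad \rho=\frac{q}{p(1-q)},
$$
and let $E$ be the number of edges meeting $R$.

Because of the tags, the second term of \eqref{eq:step} vanishes at each step of a history. The parent is adjacent to the removed vertex only when it is $h'$. The degrees of the removed vertices add up to $E$. Hence
\begin{equation}\label{eq:main}
L_\theta(G)=C_\theta\sum_{\text{histories}}z^{\Gamma}\rho^{\,j-1},\qquad
C_\theta=\frac{(t-k)!\,(t-k-1)!}{t!\,(t-1)!}\,\pi^k(1-q)^k\Big(\frac pz\Big)^E\rho.
\end{equation}
The same formula holds for $G^+$, with $t,E,\Gamma$ taken in $G^+$ and an extra factor $L_\theta(G^+-R)>0$.

Call a history \emph{regular} if $j=1$. By Lemma \ref{lem:rules}, a regular history removes a set $S\subseteq X$, then $h$, $l_1$, $Y$, $l_2$, and finally $X\setminus S$. The number of regular histories with a given $S$ is
\begin{equation}\label{eq:regular}
g!\,|S|!\,(n-|S|)!\,F(S)\prod_i\mu_i^{|(\text{row }i)\setminus S|}.
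\end{equation}

Let $t_1$ be the number of vertices of $G$ when $D_0,D_1,D_2$ are empty. There are at most $(kt_1)^k$ histories. If $s$ vertices of $X$ use the parent $h$ or $h'$, then in $G$
\begin{equation}\label{eq:gamma}
\Gamma=k|D_0|+(s+1)|D_1|+j|D_2|+\Gamma',\qquad 0\le\Gamma'\le kt_1.
\end{equation}

In the reductions below, each call to a randomized subroutine is repeated polynomially many times and the majority answer is taken. All answers are then correct with high probability.

\section{Exact Evaluation}

\begin{lem}\label{lem:digits}
Fix $\theta$. For a private representation, $\sum_SF(S)$ can be computed in time $\poly(n,g,|W|)$ from one value $L_\theta(G)$, where $t-t_0=n+g+3$ and $t\le\poly(n,g,|W|)$.
\end{lem}

\begin{proof}
Take all $\mu_i=1$ and $D_0=\emptyset$. Consider a regular history with $|S|=s$. The parents $h$, $l_1'$ and $o_1$ have degrees that do not depend on the history. When used, each of $h'$, $l_2'$ and the parents in $W$ is adjacent to all of $X\setminus S$. Its degree is then a constant plus $n-s$, with the same constant throughout $W$. Thus $\Gamma=\Gamma_0+s\Delta$, for integers $\Gamma_0$ and $\Delta$ that can be read from $G$. Moreover $|\Delta-|D_1||\le2t_1$, and neither $\Delta$ nor $\Gamma_0-|D_2|$ depends on $|D_2|$.

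Choose $|D_1|$ so that $z^\Delta(kt_1\max\{1,\rho\})^k<1/2$. Irregular histories have $\Gamma\ge2|D_2|$, so we can then choose $|D_2|$ to make $\Gamma\ge\Gamma_0+(n+1)\Delta$ for all of them. Both sizes are polynomial.

Let $K_s$ be the number of regular histories with $|S|=s$. By \eqref{eq:main}, for $0\le s\le n$,
$$
z^{-s\Delta}\bigg(\frac{L_\theta(G)}{C_\theta z^{\Gamma_0}}-\sum_{i<s}K_iz^{i\Delta}\bigg)\in[K_s,K_s+1/2).
$$
This determines $K_0,\dots,K_n$ in turn. By \eqref{eq:regular}, $\sum_SF(S)=\sum_sK_s/(g!\,s!\,(n-s)!)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
By the Chinese remainder theorem, it suffices to compute the sum modulo primes $\ell$ that are polynomially bounded in the input length. Fix $\eta\in(0,1/2)$. Cut the product into consecutive segments of $\lceil\eta n\rceil$ matrices, the last possibly shorter. The number $g$ of segments satisfies $g-1\le d/(\eta n)\le\delta n/\eta$.

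Expanding over the matrix indices at the cuts gives at most $w^{g-1}\le2^{\delta n/\eta}$ products of $g$ polynomials. Each polynomial has degree at most $\lceil\eta n\rceil$. Using $x_i^2=x_i$, write it in multilinear form with coefficients in $\{0,\dots,\ell-1\}$. It has at most $2^{(\mathsf H(\eta)+o(1))n}$ monomials, where $\mathsf H$ is the binary entropy. Discard products with a zero factor, and apply Lemma \ref{lem:digits} and the fast algorithm to the others.

Up to a polynomial factor, the total time is
$$
(2-\epsilon)^n\,2^{2\delta n/\eta}\,2^{\cO(\mathsf H(\eta)n)},
$$
where the implied constant does not depend on $\eta$ or $\delta$. Choose $\eta$, and then $\delta$, small enough.
\end{proof}

\begin{lem}\label{lem:parity}
Let $C:\{0,1\}^n\to\mathbb F_2$ be non-zero. Split $x$ into blocks $x^{(1)},\dots,x^{(b)}$, and let $\psi_1,\dots,\psi_b$ be independent, uniformly random $\mathbb F_2$-valued functions of these blocks. Then $\sum_xC(x)\prod_i\psi_i(x^{(i)})=1$ with probability at least $2^{-b}$.
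\end{lem}

\begin{proof}
Fix values of the other blocks at which $C$ is a non-zero function of $x^{(1)}$. At those values, $\sum_{x^{(1)}}C\psi_1$ is a uniform bit. So summing out the first block leaves a non-zero function with probability at least $1/2$. Repeat for the remaining blocks.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Suppose there is a fast exact algorithm, and let $C$ be a circuit as in (H1). We use the following construction of Razborov (1987) and Smolensky (1987). For some $\lambda=(\log n)^{\cO(1)}$, one can sample in time $n^{\cO(\lambda)}$ a polynomial over $\mathbb F_2$, of degree at most $\lambda$, that agrees with $C$ at any given input with probability at least $9/10$.

Take independent samples $Q_1,\dots,Q_{4n+1}$. By Hoeffding's inequality, their majority equals $C$ at all inputs, except with probability at most $2^ne^{-1.28n}$. Let $J$ be the shift matrix on $\{0,\dots,4n+1\}$. Over $\mathbb F_2$,
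$$
\prod_i\big((1+Q_i(x))I+Q_i(x)J\big)=J^{\#\{i:Q_i(x)=1\}}.
$$
Multiplying on both sides by suitable constant vectors gives the majority. Multiply also by the functions of Lemma \ref{lem:parity}, with blocks of size at most $\lceil\log_2n\rceil$; we may assume that this is at most $\lambda$.

We now have a product of $\cO(n)$ matrices of size $\cO(n)$, with entries of degree at most $\lambda$. Each is a product of $\lambda+1$ affine matrices. The first $\lambda$ send a row vector $v$ to $v\otimes(1,x_1,\dots,x_n)^{\otimes\lambda}$, and the last is constant. Hence $d\log_2(2w)=n(\log n)^{\cO(1)}$, and Proposition \ref{prop:exact} computes the parity of the sum. By Lemma \ref{lem:parity}, $2^{o(n)}$ independent choices of the $\psi_i$ decide satisfiability. The constant $\epsilon'$ does not depend on the depth or the size bound, which contradicts (H1).
\end{proof}

\section{Approximation and Posterior Sampling}\label{app:mc}

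Let $s_*=\min\{|S|:F(S)>0\}$.

\begin{lem}\label{lem:bp}
Suppose that, for some $\epsilon\in(0,1)$, the value $s_*$ can be found for private representations in time $(2-\epsilon)^{|X|+g}\poly(|X|,g,|W|)$. Then (H2) is false.
\end{lem}

\begin{proof}
Take a branching program on $n$ variables with $d\log_2(2w)\le\delta n^2$, and fix $\eta>0$. Choose an integer $a\ge1/\eta$ and an even $b\le(1+\eta)a$ with $\binom b{b/2}\ge2^a$. Split the variables into $m=\lceil n/a\rceil$ blocks of size $a$, adding dummy variables if needed. Let $X$ consist of $m$ blocks of size $b$. Encode the assignments of each block of variables by distinct $b/2$-subsets, called codewords, of its block of $X$. For each block take one polynomial, whose monomials are its codewords.

Cut the program into segments of length $\lambda=\lceil\eta'n\rceil$, the last possibly shorter. Enumerate the at most $2^{\delta n/\eta'}$ choices of states at the cuts, with the start and accepting states at the two ends. For each segment take one polynomial, as follows. List the paths between its two chosen states. For each path, list the assignments to the blocks it reads that make the program follow it. The union of the codewords of each such assignment is a monomial. There are at most $2^{(a+1)\lambda}$ of these. If there are none, discard this choice of states.

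If $F(S)>0$, then $S$ contains a codeword in every block, so $|S|\ge mb/2$. If equality holds, $S$ encodes one input, and every monomial contained in $S$ agrees with that input. Hence $s_*=mb/2$ if and only if some input leads through all the chosen states.

Here $|X|+g\le(1+2\eta+\delta/\eta')n+\cO(1)$ and $|W|\le g2^{(a+1)\lambda}$. Choosing $\eta$, then $\eta'$, then $\delta$ small enough gives total time $(2-\epsilon/2)^n\poly(n,d,w)$.
\end{proof}

For the next proofs, take a private representation with
$$
\mu_i=1,\qquad |D_0|=|D_1|=M=(kt_1)^3,\qquad D_2=\emptyset.
$$
Then $t=t_1+10M$. Asymptotic statements are as $t_1\to\infty$; bounded instances can be solved directly. In any history, the set $S\subseteq X$ removed before $l_2$ has $F(S)>0$, and its members use $h$ or $h'$. So $s\ge s_*$ in \eqref{eq:gamma}, and some regular history has $s=s_*$.

\begin{proof}[Proof of Proposition \ref{prop:approx}]
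By \eqref{eq:main} and \eqref{eq:gamma},
$$
\log L_\theta(G)=\log C_\theta-|\log z|\,M(k+1+s_*)+\cO(kt_1).
$$
The permitted error in the logarithm is $ct=(1/3+o(1))|\log z|M$. Rounding therefore recovers $s_*$, and Lemma \ref{lem:bp} applies.
\end{proof}

In this network, suppose that $h$ is removed first. By \eqref{eq:step}, the weights for next removing $l_1$ and next removing $x\in X$ have ratio $z^{-M}e^{\cO(t_1)}$. This is the exponential ratio mentioned after Corollary \ref{cor:var}.

\begin{proof}[Proof of Corollary \ref{cor:var}]
By Chebyshev's inequality, the average of $\kappa^{t-t_0}\poly(t)$ independent estimates lies within a factor $e^{c}$ of $L_\theta(G)$ with probability at least $2/3$. If $\alpha\kappa<2$, this is a fast algorithm, and Proposition \ref{prop:approx} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:post}]
By \eqref{eq:main}, the posterior is a mixture over histories of the laws $\mathrm{Beta}(E-j+1,\Gamma-E+1)$. The weights are proportional to
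$$
\Big(\frac q{1-q}\Big)^j\,\mathrm B(E-j+1,\Gamma-E+1),
$$
where $\mathrm B$ is the beta function. We have $E=M(k+1)+\cO(kt_1)$. By \eqref{eq:gamma}, the two arguments are therefore within $\cO(kt_1)$ of $M(k+1)+1$ and $Ms+1$.

Recall that $\mathrm B(a,b+1)/\mathrm B(a,b)=b/(a+b)$. A unit change in either argument thus changes $\log\mathrm B$ by $\cO(\log M)$. Also, as $s<k$, each unit increase in $s$ divides $\mathrm B(M(k+1)+1,Ms+1)$ by at least $2^M$. Histories with $s>s_*$ hence have total posterior weight at most $2^{-M}e^{\cO(kt_1\log M)}=o(1)$.

Each remaining component has mean $(k+1)/(k+1+s_*)+\cO(t_1/M)$ and variance $\cO(1/(kM))$. With probability $1-o(1)$, a rounded posterior draw is therefore within $o(1/k)$ of $(k+1)/(k+1+s_*)$. For different $s_*$, these values are at least $1/(4k+4)$ apart. The sampler thus reveals $s_*$ with probability at least $2/3-o(1)$, and Lemma \ref{lem:bp} applies.
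\end{proof}

\section{Networks that Reduce to One Vertex}

Every added vertex now counts in the exponent, so the polynomials must share the vertices of $W$.

\begin{lem}\label{lem:shared}
Suppose the algorithm of Proposition \ref{prop:single} exists. Let $f_1,\dots,f_g$, with $g\le n$, be multilinear polynomials over $\mathbb F_2$. Suppose each has at most $n^{1/5}$ monomials and involves at most $n^{1/5}$ of the $n$ variables. Then $\sum_x\prod_yf_y(x)$ can be computed in time $(2-\epsilon)^n2^{11g+o(n)}$.
\end{lem}

\begin{proof}
At most $n^{7/10}$ variables occur in more than $\sqrt n$ of the polynomials. Enumerate their values, and discard the cases in which some polynomial vanishes. Let $X$ be the remaining variables, and $X_y$ those of $f_y$. Each $X_y$ meets at most $n^{7/10}$ others. Greedy colouring with at most $n^{7/10}+1$ colours makes sets of the same colour disjoint.

For each colour $\chi$ put vertices $u_{\chi,i}$, $1\le i\le n^{1/5}$, in $W$. If $f_y$ has colour $\chi$ and monomials $A_{y,1},\dots,A_{y,m_y}$, let $W_y=\{u_{\chi,1},\dots,u_{\chi,m_y}\}$. Set
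$$
X_{u_{\chi,i}}=\bigcup_{y\text{ of colour }\chi,\ m_y\ge i}(X_y\setminus A_{y,i}).
$$
By disjointness, $X_y\setminus X_{u_{\chi,i}}=A_{y,i}$. So this represents the $f_y$, read as integer polynomials with coefficients $0$ and $1$, and $|W|=\cO(n^{9/10})$.

Form $G^+$ with $D_0,D_1,D_2$ empty and $\mu_i\le\lceil\sqrt n\rceil+1$. It has at most $n+11g+o(n)$ vertices. The graph $G^+-R$ has $10g+o(n)$ vertices, so its likelihood can be computed by the assumed algorithm and divided out. We can therefore evaluate $\sum z^\Gamma\rho^{j-1}$, the sum being over histories.

This is a polynomial of degree at most $t^2$ in each of $z$ and $\rho$. The pair $(z,\rho)$ can be given any rational value in $(0,1)\times(0,\infty)$, by taking $p=1-z$ and $q=\rho p/(1+\rho p)$. Interpolate on a grid of polynomial size, and put $z=1$, $\rho=0$. The result is the number of regular histories, which is the sum of \eqref{eq:regular} over $S$.

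That number has degree at most $\lceil\sqrt n\rceil$ in each $\mu_i$. Interpolating over $\mu_i\in\{1,\dots,\lceil\sqrt n\rceil+1\}$ uses $2^{o(n)}$ networks. Each monomial in the $\mu_i$ determines $|S|$, so the factorials in \eqref{eq:regular} can be divided out of its coefficient. Adding the results gives $\sum_SF(S)$, which we reduce modulo $2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:single}]
Fix a small $\beta>0$, and put $\gamma=\beta^2$ and $\ell=\lceil\beta\log_2n\rceil$. Take a CNF formula with $m\le n^{1+\gamma}$ clauses. We may assume that no clause mentions a variable twice.

We first shorten the clauses. While some clause has more than $\ell$ literals, branch: either keep only its first $\ell$ literals, or set all of those to false. A branch has at most $m$ steps of the first kind and $n/\ell$ of the second. This gives at most
$$
\binom{m+\lfloor n/\ell\rfloor}{\lfloor n/\ell\rfloor}\le2^{(\beta+o(1))n}
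$$
formulas of width at most $\ell$. The original is satisfiable if and only if one of these is. Fix one, regarded as a formula in all $n$ variables.

The indicator that a clause fails is a polynomial over $\mathbb F_2$ with at most $2n^\beta$ monomials. Form $3n$ independent sums $Q_1,\dots,Q_{3n}$, including each indicator in each sum independently with probability $\tau=4\log n/n$. By a Chernoff bound, with probability $1-o(1)$ no sum has more than $8n^\gamma\log n$ indicators. We abandon the run otherwise.

If a given set of $i\ge1$ clauses fails, one sum vanishes with probability
$$
\tfrac12\big(1+(1-2\tau)^i\big)\le\exp\big(-\tfrac13\min\{1,\tau i\}\big).
$$
All the sums then vanish with probability at most $\max\{e^{-n},n^{-4i}\}$. At most $2^n$ sets of failing clauses occur, and at most $m^i$ of them have size $i$. Since
$$
2^ne^{-n}+\sum_{i\ge1}m^in^{-4i}=o(1),
$$
the product $\prod_{a=1}^{3n}(1+Q_a)$ is the indicator of the satisfying assignments with probability $1-o(1)$.

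Multiply it by the functions of Lemma \ref{lem:parity}, using $\lceil n/\ell\rceil$ blocks of size at most $\ell$. For large $n$ there are at most $4n$ factors, each with at most $n^{2\beta}$ monomials and variables. Multiplying them in groups of $\lfloor1/(10\beta)\rfloor$ gives $g=\cO(\beta n)$ polynomials that satisfy the conditions of Lemma \ref{lem:shared}. By Lemma \ref{lem:parity}, $2^{o(n)}$ choices of the random functions decide the fixed formula with error probability below $1/3$. Repeating the whole test $\cO(n)$ times makes it reliable for all the formulas at once.

The total time is $(2-\epsilon)^n2^{\cO(\beta n)}$, with an absolute implied constant. For small $\beta$ this contradicts (H3).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abboud, A., Hansen, T.~D., Vassilevska Williams, V. \& Williams, R. (2016). Simulating branching programs with edit distance and friends. \emph{Proc. STOC}.

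Bloem-Reddy, B. \& Orbanz, P. (2018). Random walk models of network formation and sequential Monte Carlo methods for graphs. \emph{J. R. Statist. Soc. B}, 80.

Borodin, A., Razborov, A. \& Smolensky, R. (1993). On lower bounds for read-$k$-times branching programs. \emph{Comput. Complexity}, 3.

Calabro, C., Impagliazzo, R. \& Paturi, R. (2006). A duality between clause width and clause density for SAT. \emph{Proc. CCC}.

Claude (Anthropic) (2026). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint.

Curticapean, R. (2018). Block interpolation: a framework for tight exponential-time counting complexity. \emph{Inform. Comput.}, 261.

Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S. \& Wahlstr\"om, M. (2016). On problems as hard as CNF-SAT. \emph{ACM Trans. Algorithms}, 12.

Foldes, S. \& Hammer, P.~L. (1978). The Dilworth number of a graph. \emph{Ann. Discrete Math.}, 2.

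Impagliazzo, R. \& Paturi, R. (2001). On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62.

Jasra, A., Persing, A., Beskos, A., Heine, K. \& De Iorio, M. (2015). Bayesian inference for duplication-mutation with complementarity network models. arXiv:1504.01794.

Koiran, P. (2012). Arithmetic circuits: the chasm at depth four gets wider. \emph{Theoret. Comput. Sci.}, 448.

Mazor, N. \& Pass, R. (2026). Counting from geographic information retrieval: an elementary refutation of ETH. ECCC TR26-347.

OpenAI (2026). The exponential time hypothesis is false. Preprint.

Razborov, A. (1987). Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. \emph{Math. Notes}, 41.

Schuler, R. (2005). An algorithm for the satisfiability problem of formulas in conjunctive normal form. \emph{J. Algorithms}, 54.

Severini, S. \& Weisstein, E.~W. (2026). The minimum of the graph likelihood. arXiv:2608.19467.

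Smolensky, R. (1987). Algebraic methods in the theory of lower bounds for Boolean circuit complexity. \emph{Proc. STOC}.

Valiant, L.~G. \& Vazirani, V.~V. (1986). NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 47.

Wang, J., Jasra, A. \& De Iorio, M. (2013). Computational methods for a class of network models. arXiv:1306.4508.

Wiuf, C., Brameier, M., Hagberg, O. \& Stumpf, M.~P.~H. (2006). A likelihood approach to analysis of network data. \emph{Proc. Natl. Acad. Sci. USA}, 103.

\emph{A refutation of \#ETH via ring CSPs, and its algorithmic consequences.} arXiv:2612.34699.

\emph{Subexponential algorithms for vertex-ordering problems.} arXiv:2612.48266.

\endgroup

\end{document}
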